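# A randomized residual scheme with asymptotically optimal step lengths for nonsymmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized rule for the step lengths of Richardson's iteration that needs no spectral information, no line search and no Krylov basis. In exact arithmetic, on every nonsingular real system and from every starting point, its root-convergence factor is almost surely the smallest that any sequence of real steps can attain. In particular, it solves every system that some residual method can solve, whether or not the symmetric part is definite. We also prove a bound that does not depend on the dimension or on the departure from normality. If some $m$ fixed steps halve every residual, then with high probability the rule reaches relative accuracy $\varepsilon$ in $(1+\gamma)m\log_2(1/\varepsilon)$ steps, plus a term polynomial in $m$, $1/\gamma$ and the logarithm of the condition number. This polynomial has high degree, so the result is theoretical. With complex steps the benchmark becomes ideal GMRES, and convergence is almost surely R-superlinear for every nonsingular matrix. A local version is proved for nonlinear systems.

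**Keywords:** Linear systems, Richardson's method, indefinite matrices, optimal convergence factor, exponential weights.

## 1 Introduction

Consider the linear system

$$Ax=b, \tag{1}$$

where $A$ is a nonsingular $n\times n$ matrix over $\mathbb F=\mathbb R$ or $\mathbb F=\mathbb C$. A *residual method* for (1) is an iteration

$$x_{k+1}=x_k+t_kr_k,\qquad r_k=b-Ax_k,\qquad t_k\in\mathbb F. \tag{2}$$

Each step costs one product with $A$, and the only freedom is the choice of $t_k$.

La Cruz and Raydan [11] proposed a Barzilai–Borwein step [2], with the sign of a Rayleigh quotient and a nonmonotone line search. They proved convergence when the symmetric part of $A$ is definite, and their experiments compare well with restarted GMRES. For indefinite systems they observed that the iteration usually stalls at a nonzero residual with $r^TAr=0$. Their work leaves two questions. Can one step rule solve all the systems that are solvable along residuals? Can it be as fast as steps chosen with full knowledge of $A$?

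When a set containing the spectrum is known, good steps come from polynomial approximation [15, 16, 19]. Adaptive methods obtain the missing information from Arnoldi or GMRES phases [3, 14]. For symmetric positive definite matrices, steps based on the arcsine distribution reach the Chebyshev factor [10, 17]. The Barzilai–Borwein method also converges on that class [18, 6]. However, its worst-case factor there is that of steepest descent [20], and it fails to be superlinear on open sets of problems when $n\ge4$ [13]. We know of no earlier step rule that provably competes, at polynomial extra cost, with all step sequences on all matrices.

In this work we answer both questions affirmatively, the second one up to lower-order terms. Let

$$\mathcal P_m=\Big\{\prod_{j=1}^m(1-c_jz):\ c_j\in\mathbb F\Big\},\qquad \kappa=\max\{\|A\|,\|A^{-1}\|\}.$$

Dividing (1) by $\|Ar_0\|/\|r_0\|$ makes $\kappa$ at most the condition number. Suppose that some $p\in\mathcal P_m$ satisfies $\|p(A)\|\le\omega$, with $0<\omega\le1$. Our method is given none of $p$, $m$, $\omega$ and $\kappa$. We show that, in exact arithmetic and with probability at least $1-\alpha$,

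$$\|r_k\|\le\omega^{k/m}\exp\big(Ck^{24/25}+CQ^{26}\big)\|r_0\|\qquad\text{for all }k, \tag{3}$$

where $C$ is an absolute constant and

$$Q=m\log(3\kappa)+\log(1/\omega)+\log(1/\alpha). \tag{4}$$

For $\mathbb F=\mathbb C$, the minimum of $\|p(A)\|$ over $\mathcal P_m$ is the ideal GMRES bound [9]. GMRES($m$) satisfies (3) without the exponential factor, but it stores a basis and needs a sufficient restart length. Our method stores three vectors and matches the asymptotic factor for all $m$ at once. For $\mathbb F=\mathbb R$ the set $\mathcal P_m$ is not convex, and a direct search over it has size exponential in $m$.

The rule favors the step lengths that would have reduced earlier residuals the most. It is an instance of the exponential weights method [4]. It also occasionally uses a perturbed Barzilai–Borwein step with a random retard, in the spirit of [7]. Online learning from one-step reduction factors was used for gradient methods by Gao, Chu, Ye and Udell [8], who compete with the best *fixed* scaling along the computed trajectory.

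Such a guarantee is not enough here. For an indefinite matrix every single step may increase the residual, and a good sequence of steps follows a different trajectory. In general online problems this gap cannot be closed [1]. The new point is that it can be closed for (2), because the factors $I-tA$ commute. After many independent random steps, one more step is statistically almost invisible. As a result, the expected logarithmic effect of $m$ consecutive steps is nearly the sum of their separate effects.

Section 2 presents the algorithm and its analysis. Section 3 treats nonlinear systems, the setting of the spectral residual method of [12]. Section 4 contains examples.

## 2 General algorithm and convergence

Norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line. Unless finite dimension is specified, $A$ may be any bounded invertible operator on a Hilbert space over $\mathbb F$.

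Let $d=1$ if $\mathbb F=\mathbb R$ and $d=2$ if $\mathbb F=\mathbb C$. The letter $\xi$ denotes a random element of $\mathbb F$ with density proportional to $(1+|t|^2)^{-d}$. It satisfies

$$\Pr(|\xi|>R)\le1/R,\qquad \mathbb E\log|\xi|=0. \tag{5}$$

We write $S_q=\{t\in\mathbb F:|\operatorname{Re}t|,|\operatorname{Im}t|\le e^q\}$. The algorithm runs in phases $q=2,4,8,\dots$, and phase $q$ consists of $q^5$ stages of $q^{20}$ steps each.

**Algorithm 2.1.** *Randomized residual algorithm*

**Given:** $x_0$. Set $r_0=b-Ax_0$, $k=0$ and $q=2$. Stop whenever $r_k=0$.

**Step 1.** (New phase) Set $\delta=e^{-q}$, $B=q^{20}$, $\tau_0=0$ and $i=1$.

**Step 2.** (Step distribution) Let $G_i$ be the probability distribution on $S_q$ with density proportional to

$$\prod_{h=1}^{i-1}\big(\|u_h-tw_h\|+\delta^2\big)^{-1/q^3}.$$

Let $X_i$ be the distribution of $\tau_h+e^l\xi$, where $h$ is uniform on $\{0,\dots,i-1\}$, $l$ is uniform on $\{-q,\dots,q\}$, and $h,l,\xi$ are independent. Set $\pi_i=(1-q^{-2})G_i+q^{-2}X_i$.

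**Step 3.** (Stage $i$) Draw $K$ uniformly from $\{k,\dots,k+B-1\}$. Repeat $B$ times: draw $t_k$ independently from $\pi_i$, and set $x_{k+1}=x_k+t_kr_k$, $r_{k+1}=r_k-t_kAr_k$ and $k\leftarrow k+1$.

**Step 4.** (Record) Set

$$u_i=\frac{r_K}{\|r_K\|},\qquad w_i=\frac{r_K-r_{K+1}}{t_K\|r_K\|},\qquad \tau_i=\operatorname*{argmin}_{t\in\mathbb F}\|u_i-tw_i\|.$$

**Step 5.** If $i<q^5$, set $i\leftarrow i+1$ and go to Step 2. Otherwise set $q\leftarrow2q$ and go to Step 1.

**Remark 2.1.** Here $w_i=Au_i$, and $\tau_i$ is the minimal residual step at $x_K$, which is also the short Barzilai–Borwein step at $x_{K+1}$. Since

$$\|u_i-tw_i\|^2=1+\|w_i\|^2\big(|t-\tau_i|^2-|\tau_i|^2\big),$$

a record consists of the two scalars $\|w_i\|$ and $\tau_i$, computed at step $K$. The first $k$ steps therefore use three vectors, $O(k^{1/5})$ records and $O(k^{1/5})$ inner products.

**Remark 2.2.** The logarithm of the density of $G_i$ has gradient at most $q^2/(\min_h|t-\tau_h|+\delta^2/\kappa)$. Dyadic subdivision cuts $S_q$ into cells on which this logarithm varies by at most 1, and their number is polynomial in $q$ and $\log\kappa$. Rejection sampling then draws from $G_i$ at polynomial expected scalar cost.

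For $v\ne0$ put

$$\ell(v,t)=\log\frac{\|v-tAv\|}{\|v\|},\qquad L(v,c,y)=\mathbb E\,\ell(v,c+y\xi)\quad(y>0),$$

and let $\tau(v)$ minimize $\|v-tAv\|$. Then $|\tau(v)|\le\kappa$. At most one $t$ gives $v=tAv$, and all the steps below have densities. So we may assume that all residuals are nonzero.

The analysis rests on five propositions. The first describes the smoothed effect of one step.

**Proposition 2.1.** *Let $v\neq0$, $c\in\mathbb F$ and $R=\|v-cAv\|/\|Av\|$. Then $R\ge|c-\tau(v)|$, and the following hold.*

*(a) $L(v,c,y)$ is a convex nondecreasing function of $\log y$, with slope at most 1.*

*(b) $\log\max\{R,y\}\le L(v,c,y)-\log(\|Av\|/\|v\|)\le\log(R+2y)$.*

*(c) If $y'\ge\max\{y,|c-c'|\}$, the density of $c+y\xi$ is at most $(3y'/y)^2$ times that of $c'+y'\xi$.*

*Proof.* For some $\sigma\ge0$ we have $\|v-tAv\|^2=\|Av\|^2(|t-\tau(v)|^2+\sigma^2)$. This gives the bound on $R$.

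If $\mathbb F=\mathbb R$, Poisson's formula shows that the middle term of (b) equals

$$\tfrac12\log\big((c-\tau(v))^2+(\sigma+y)^2\big),$$

and (a) and (b) follow.

If $\mathbb F=\mathbb C$, the function $\frac12\log(|c-\tau(v)+z|^2+\sigma^2)$ is subharmonic and equals $\log|z|+o(1)$ at infinity. Its mean over $|z|=s$ is therefore convex and nondecreasing in $\log s$, has slope at most 1, and is at least $\log\max\{R,s\}$. Put $s=y|\xi|$ and average, using (5). This gives (a) and the lower bound in (b). The upper bound follows from the triangle inequality, Jensen's inequality and $\mathbb E|\xi|=\pi/2$.

For (c), the density of $c+y\xi$ is a fixed multiple of $\big(y/(y^2+|t-c|^2)\big)^d$, and

$$y'^2+|t-c'|^2\le3(y'^2+|t-c|^2)\le3(y'/y)^2(y^2+|t-c|^2).\qquad\square$$

The next result says that one extra step is hard to detect after a random stage.

**Proposition 2.2.** *Let $t_1,\dots,t_B$ be independent with a common absolutely continuous distribution $\pi$. Let $v_0\ne0$ and $v_k=(I-t_kA)v_{k-1}$. Independently, let $K$ be uniform on $\{0,\dots,B-1\}$, and let $s$ have density $g\le\chi$ with respect to $\pi$. If $H$ is measurable and $|H|\le M$, then*

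$$\big|\mathbb E\,H((I-sA)v_K)-\mathbb E\,H(v_K)\big|\le4M\sqrt{\chi/B}.$$

*Proof.* The factors commute, so $v_k$ is a symmetric function of $t_1,\dots,t_k$. Hence, with $\bar g_k=k^{-1}\sum_{h\le k}g(t_h)$,

$$\mathbb E\,H((I-sA)v_{k-1})=\mathbb E[g(t_k)H(v_k)]=\mathbb E[\bar g_kH(v_k)].$$

The variable $\bar g_k$ has mean 1 and variance at most $\chi/k$. So the last expression differs from $\mathbb EH(v_k)$ by at most $M\sqrt{\chi/k}$.

Now average over $k=1,\dots,B$. These errors contribute at most $2M\sqrt{\chi/B}$. The differences $\mathbb EH(v_k)-\mathbb EH(v_{k-1})$ telescope and contribute at most $2M/B$. Since $\chi\ge1$, the claim follows. $\square$

We now fix a competing polynomial $p(z)=\prod_{j=1}^m(1-c_jz)$ with $\|p(A)\|\le\omega$ and $0<\omega\le1$. If $|c_j|>2\kappa$, then $\|(I-c_jA)v\|\ge\|v\|$ for all $v$, so replacing $c_j$ by 0 does not increase $\|p(A)\|$. We may thus assume that $|c_j|\le2\kappa$ for all $j$.

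Propositions 2.3–2.5 concern one phase with

$$q\ge20\big(m\log(3\kappa)+\log(1/\omega)\big). \tag{6}$$

In particular $q\ge20m$ and $3\kappa\le e^{q/20}$. We write $\mathbb E_i$ for the expectation conditioned on everything before stage $i$, and we put

$$f_i(t)=\log\big(\|u_i-tw_i\|+\delta^2\big).$$

The following is the usual bound for exponential weights [4].

**Proposition 2.3.** *Let $N\le q^5$, and suppose that $\|w_i\|\le2\kappa$ for $i\le N$. If $|c|\le2\kappa$, then*

$$\sum_{i\le N}\int f_i\,dG_i\le\sum_{i\le N}f_i(c)+13q^4.$$

*Proof.* On $S_q$ we have $|f_i|\le2q$, and $f_i$ is Lipschitz with constant $2\kappa/\delta^2\le e^{3q}$. Let $\eta=q^{-3}$, and let $W_N$ be the mean over $S_q$ of $\exp(-\eta\sum_{i\le N}f_i)$. Then $W_i/W_{i-1}=\int e^{-\eta f_i}dG_i$.

Hoeffding's lemma states that $\log\mathbb Ee^{X}\le\mathbb EX+\Delta^2/8$ if $X$ lies in an interval of length $\Delta$. Thus

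$$\log W_N\le-\eta\sum_{i\le N}\int f_i\,dG_i+2N\eta^2q^2.$$

On the interval or square with center $c$ and half-side $e^{-3q}/(2q)$ we have $f_i\le f_i(c)+1/q$. This set fills a fraction at least $e^{-10q}$ of $S_q$. Therefore

$$\log W_N\ge-10q-\eta\sum_{i\le N}f_i(c)-\eta N/q.$$

Compare the two bounds and divide by $\eta$. $\square$

The central estimate compares the separate effects of $c_1,\dots,c_m$ with their joint effect. In stage $i$ let

$$D_{ij}=\min_{0\le h<i}|c_j-\tau_h|\le2\kappa,$$

and let $J_{ij}$ be the indicator of the event

$$D_{ij}>q^2\delta\quad\text{and}\quad|c_j-\tau(u_i)|\le D_{ij}/3.$$

So $J_{ij}=1$ means that the stage finds a much better approximation to $c_j$ than was known before. The proposition says that, on average, either the steps $c_j$ are useful one at a time or such a discovery is made.

**Proposition 2.4.** *In every stage,*

$$\mathbb E_i\Big[\frac1m\sum_{j=1}^m\big(f_i(c_j)-2qJ_{ij}\big)\Big]\le\frac{\log\omega}{m}+\frac Cq.$$

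*Proof.* Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, independent of the algorithm. Put $P_0=I$ and $P_j=\prod_{h\le j}(I-(c_h+\delta\xi_h)A)$. Define

$$\varphi_j(y)=\mathbb E_iL(u_i,c_j,y),\qquad\psi_j(y)=\mathbb E_iL(P_{j-1}u_i,c_j,y).$$

By Proposition 2.1(b) and (6),

$$|L(v,c_j,y)|\le2q\qquad(v\ne0,\ \delta\le y\le6\kappa). \tag{7}$$

The positive part of $\ell(v,c_j+y\xi)$ has an integrable bound independent of $v$. Together with (7), this justifies the exchanges of expectations below.

*The joint effect.* Let $a=(3\kappa^2)^m/\omega$, so that $1\le a\le e^{q/10}$. Both $A$ and $I-c_jA$ have norm at most $3\kappa^2$. Expanding $P_m$ gives

$$\|P_m\|\le\omega+a\omega\Big(\prod_j(1+\delta|\xi_j|)-1\Big)\le\omega\prod_j(1+a\delta|\xi_j|).$$

We have $\log(1+x)\le\sqrt x$, and (5) gives $\mathbb E\sqrt{|\xi|}\le2$. By telescoping,

$$\frac1m\sum_j\psi_j(\delta)=\frac1m\mathbb E_i\log\|P_mu_i\|\le\frac{\log\omega}m+2\sqrt{a\delta}\le\frac{\log\omega}m+\frac Cq. \tag{8}$$

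*Comparison at a scale that the algorithm samples.* Fix $j$, and write $D=D_{ij}$ and $y=\max\{\delta,D/q^2\}$. Let

$$H(v)=\mathbb E\log\frac{\|P_{j-1}v\|}{\|v\|}.$$

By (7) and telescoping, $|H|\le2qm\le2q^2$. Let $\hat y\in\{y,ey\}$ and $s=c_j+\hat y\xi$, with a new independent $\xi$. Since $P_{j-1}$ commutes with $I-sA$,

$$\psi_j(\hat y)-\varphi_j(\hat y)=\mathbb E_i\big[H((I-sA)u_i)-H(u_i)\big].$$

Choose $h<i$ with $|c_j-\tau_h|=D$, and let $l$ be the least integer with $e^l\ge\max\{D,ey\}$. Then $|l|\le q$ and $e^l\le eq^2y$. The distribution of $\tau_h+e^l\xi$ has weight at least $1/(3q^8)$ in $\pi_i$. By Proposition 2.1(c), the density of $s$ with respect to $\pi_i$ is at most $Cq^{12}$. Since $H$ is invariant under scaling of $v$, Proposition 2.2 gives

$$|\psi_j(\hat y)-\varphi_j(\hat y)|\le8q^2\sqrt{Cq^{12}/q^{20}}\le Cq^{-2}. \tag{9}$$

*Passage to the scale $\delta$.* We use the monotonicity of $\varphi_j$, then (9), then the convexity of $\psi_j$ in $\log y$, and then (9) again. Since $\log(y/\delta)\le2q$,

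$$\begin{aligned}\varphi_j(\delta)&\le\psi_j(y)+Cq^{-2}\\&\le\psi_j(\delta)+\log(y/\delta)\,[\psi_j(ey)-\psi_j(y)]+Cq^{-2}\\&\le\psi_j(\delta)+\log(y/\delta)\,[\varphi_j(ey)-\varphi_j(y)]+C/q.\end{aligned}$$

If $y=\delta$, the middle term vanishes. Otherwise $D=q^2y>q^2\delta$, and Proposition 2.1 gives

$$L(u_i,c_j,ey)-L(u_i,c_j,y)\le\min\Big\{1,\frac{2ey}{|c_j-\tau(u_i)|}\Big\}\le J_{ij}+\frac{6e}{q^2}.$$

In both cases,

$$\varphi_j(\delta)\le\psi_j(\delta)+2q\,\mathbb E_iJ_{ij}+C/q. \tag{10}$$

Finally, Proposition 2.1(b) gives $\exp L(u_i,c_j,\delta)\ge\max\{\|u_i-c_jAu_i\|,\delta/\kappa\}$. Hence $f_i(c_j)\le L(u_i,c_j,\delta)+\kappa\delta$, and so $\mathbb E_if_i(c_j)\le\varphi_j(\delta)+C/q$. Average (10) over $j$ and apply (8). $\square$

**Proposition 2.5.** *Let phase $q$ begin at the index $k_q$. Conditionally on the earlier phases, with probability at least $1-Ce^{-q/C}$,*

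$$\log\frac{\|r_{k_q+k}\|}{\|r_{k_q}\|}\le\frac km\log\omega+Cq^{24}\qquad\text{for }0\le k\le q^{25}. \tag{11}$$

*Proof.* Let

$$\bar\ell(v,t)=\min\big\{3q,\ \log(e^{\ell(v,t)}+\delta^2)\big\}\in[-2q,3q],$$

and let $Y_i$ be the mean of $\bar\ell(r_k,t_k)$ over stage $i$. Given the earlier stages, $t_k$ is independent of $r_k$, and $K$ is uniform and independent of the steps. Also $\bar\ell(u_i,\cdot)=f_i$ on $S_q$. Therefore

$$\mathbb E_iY_i=\mathbb E_i\int\bar\ell(u_i,t)\,d\pi_i(t)\le\mathbb E_i\int f_i\,dG_i+5/q.$$

Put

$$Z_i=Y_i-\int f_i\,dG_i+\frac1m\sum_j\big(f_i(c_j)-2qJ_{ij}\big).$$

Then $|Z_i|\le9q$, and Proposition 2.4 gives $\mathbb E_iZ_i\le(\log\omega)/m+C/q$.

We use the maximal Hoeffding–Azuma inequality [4]. For $T$ adapted variables with values in an interval of length $\Delta$, it bounds by $\exp(-2a^2/(T\Delta^2))$ the probability that some partial sum of $Z_i-\mathbb E_iZ_i$ exceeds $a$. Take $T=q^5$, $\Delta=18q$ and $a=q^4$. With probability at least $1-e^{-q/162}$,

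$$\sum_{i\le N}Z_i\le\frac Nm\log\omega+Cq^4\qquad\text{for all }N\le q^5. \tag{12}$$

Whenever $J_{ij}=1$, we have $D_{ij}>\delta$ and $D_{i+1,j}\le D_{ij}/2$. Since $D_{ij}$ is nonincreasing in $i$ and $D_{1j}\le2\kappa$,

$$\sum_iJ_{ij}\le1+\log_2(2\kappa/\delta)\le2q. \tag{13}$$

Apply Proposition 2.3 to each $c_j$ and average over $j$. Together with (12) and (13), this yields

$$\sum_{i\le N}Y_i\le\frac Nm\log\omega+Cq^4. \tag{14}$$

By (5), except with probability $q^{25}e^{-q}$, every $\xi$ drawn in the phase has $|\xi|\le e^q$. Then $|t_k|\le2e^{2q}$ and $\|I-t_kA\|\le e^{3q}$, so $\ell(r_k,t_k)\le\bar\ell(r_k,t_k)$ throughout the phase. Multiplying (14) by $B$ proves (11) at the end of each stage. An incomplete stage changes the bound by at most $4qB$. $\square$

We can now prove the main result.

**Theorem 2.1.** *Let $p\in\mathcal P_m$ satisfy $\|p(A)\|\le\omega$, where $0<\omega\le1$. Let $0<\alpha<1$, and define $Q$ by (4). With probability at least $1-\alpha$, the residuals of Algorithm 2.1 satisfy (3).*

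*In particular, let $\omega=1/2$. On the same event, for all $\gamma,\varepsilon\in(0,1]$, we have $\|r_k\|\le\varepsilon\|r_0\|$ whenever*

$$k\ge(1+\gamma)\,m\log_2(1/\varepsilon)+C(Q/\gamma)^{27}. \tag{15}$$

*Proof.* Let $q_0$ be the least power of two above $C_1Q$, where $C_1$ is a large absolute constant. All phases $q\ge q_0$ satisfy (6), and their failure probabilities in Proposition 2.5 sum to at most $\alpha/2$.

The earlier phases contain at most $q_0^{25}$ steps. Except with probability $q_0^{25}e^{-q_0}\le\alpha/2$, each of these steps has $\|I-t_kA\|\le e^{3q_0}\le\omega^{1/m}e^{4q_0}$. Together they contribute at most $4q_0^{26}\le CQ^{26}$ to the exponent in (3).

A phase $q\ge4$ begins after at least $(q/2)^{25}$ steps. So the terms $Cq^{24}$ of the phases begun by step $k$ sum to at most $Ck^{24/25}$. This proves (3).

If $k\ge C(m/\gamma)^{25}$ with $C$ large, the term in $k^{24/25}$ is at most $(\gamma k/2m)\log2$. Since $1-\gamma/2\ge1/(1+\gamma)$ and $m\le Q$, (15) follows. $\square$

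**Remark 2.3.** The proof allows each stage to start from any point determined by the past. Between stages one may therefore run another method, such as that of [11], and keep its output if the residual norm has not increased. Theorem 2.1 remains valid, with $k$ counting the steps of Algorithm 2.1.

To state the asymptotic consequences, define

$$\rho_{\mathbb F}(A)=\inf_{m\ge1,\ p\in\mathcal P_m}\|p(A)\|^{1/m}=\inf_{m\ge1,\ p\in\mathcal P_m}\ \max_{\lambda\in\sigma(A)}|p(\lambda)|^{1/m}\le1. \tag{16}$$

The two infima agree by the spectral radius formula, applied to the powers of $p(A)$. The number $\rho_{\mathbb C}(A)$ is Nevanlinna's optimal reduction factor for polynomial methods [15].

**Theorem 2.2.** *Let $r_0\ne0$.*

*(a) Algorithm 2.1 almost surely satisfies $\limsup_k\|r_k\|^{1/k}\le\rho_{\mathbb F}(A)$.*

*(b) Let the dimension be finite, and let $A_0$ be the restriction of $A$ to $\operatorname{span}\{r_0,Ar_0,A^2r_0,\dots\}$. Then Algorithm 2.1 almost surely satisfies*

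$$\lim_{k\to\infty}\|r_k\|^{1/k}=\rho_{\mathbb F}(A_0),$$

*while the residuals $\tilde r_k$ of any iteration (2) from the same $x_0$ satisfy $\liminf_k\|\tilde r_k\|^{1/k}\ge\rho_{\mathbb F}(A_0)$.*

*(c) In finite dimension, if some iteration (2) from $x_0$ has $\inf_k\|\tilde r_k\|=0$, then Algorithm 2.1 almost surely converges to the solution, at least R-linearly.*

*Proof.* In Theorem 2.1, let $\alpha\to0$ and let $\omega^{1/m}\to\rho_{\mathbb F}(A)$ along a sequence. This gives (a).

The domain of $A_0$ has a finite basis of vectors $A^jr_0$, and $\|p(A)A^jr_0\|\le\|A\|^j\|p(A)r_0\|$. So there is $c>0$ such that $\|p(A)r_0\|\ge c\|p(A_0)\|$ for every polynomial $p$. Any iteration (2) has $\tilde r_k=p_k(A)r_0$ with $p_k\in\mathcal P_k$, and hence

$$\|\tilde r_k\|\ge c\|p_k(A_0)\|\ge c\,\rho_{\mathbb F}(A_0)^k.$$

This inequality, together with (a) applied to $A_0$, proves (b). It also shows that $\inf_k\|\tilde r_k\|=0$ forces $\rho_{\mathbb F}(A_0)<1$, which proves (c). $\square$

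**Corollary 2.1.** *Let $A$ be a nonsingular $n\times n$ matrix. Suppose that $\mathbb F=\mathbb C$, or that $\mathbb F=\mathbb R$ and all eigenvalues of $A$ are real. Then Algorithm 2.1 almost surely converges R-superlinearly. With probability at least $1-\alpha$, it reduces the residual by a factor $\varepsilon$ within*

$$2n\log_2(1/\varepsilon)+C\big(n\log(3\kappa)+\log(1/\alpha)\big)^{27}$$

*steps.*

*Proof.* The characteristic polynomial, normalized to equal 1 at the origin, belongs to $\mathcal P_n$ and annihilates $A$. Apply Theorems 2.1 and 2.2. $\square$

## 3 Nonlinear systems

Let $r:\mathbb R^n\to\mathbb R^n$ be continuous, and suppose that

$$r(x)=A(x^*-x)+O(\|x-x^*\|^2)\qquad(x\to x^*), \tag{17}$$

with $A$ nonsingular. We run Algorithm 2.1 with real steps and $r_k=r(x_k)$, setting $\tau_i=0$ if $w_i=0$. It uses one evaluation of $r$ per step and no derivatives.

**Theorem 3.1.** *Assume (17) and $\rho_{\mathbb R}(A)<1$. For each $\alpha\in(0,1)$ there is a neighborhood $U$ of $x^*$ with the following property. For each $x_0\in U$, with probability at least $1-\alpha$, the algorithm either stops at $x^*$ or satisfies*

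$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho_{\mathbb R}(A).$$

*Proof.* Put $z_k=A(x^*-x_k)$. Then $z_{k+1}=z_k-t_kAr_k$, and $\|r_k-z_k\|\le M\|z_k\|^2$ for some $M$ whenever $z_k$ is small. Fix $p\in\mathcal P_m$ and $\omega\in(0,1)$ with $\|p(A)\|\le\omega$, and let $a=-(\log\omega)/m>0$. We first consider phases with $q$ large in terms of $r$, $p$ and $\omega$.

*A linear model of each stage.* For a stage that begins at the index $s$, let $v_s=z_s$ and $v_{k+1}=(I-t_kA)v_k$. We draw all $B$ steps of the stage even if the algorithm stops. Compute $u_i^\circ=v_K/\|v_K\|$ and $f_i^\circ,J_{ij}^\circ,Y_i^\circ,Z_i^\circ$ from this model, while $G_i$, $\pi_i$ and $D_{ij}$ still come from the true records.

The proof of (12) used only two facts about the earlier records: they are fixed before the stage, and $\tau_0=0$. Hence (12) holds for the $Z_i^\circ$, over the stages performed, with the same probability.

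Call a stage *accurate* if the quantities

$$\|w_i-Au_i^\circ\|,\qquad|\tau_i-\tau(u_i^\circ)|,\qquad\sup_{S_q}|f_i-f_i^\circ|,\qquad\max_{s\le k\le s+B}\Big|\log\frac{\|z_k\|}{\|v_k\|}\Big|$$

are all at most $\delta$. Call a step *regular* if

$$e^{-5q^3}\le|t_k|\le2e^{2q}\quad\text{and}\quad|t_k-\tau(v_k)|\ge e^{-5q^3}.$$

If the earlier stages of the phase are accurate, then $|\tau_h|\le2\kappa$ and $|f_h|\le2q$ on $S_q$. The density of $\pi_i$ is then at most $e^{4q^3}$, and each step is irregular with probability at most $2e^{-q}$.

Call the phase *good* if (12) holds for the model and every stage with accurate predecessors has only regular steps. A phase fails to be good with probability at most $Ce^{-q/C}$.

*Accuracy.* Suppose that a stage has regular steps and $\|z_s\|\le\exp(-q^{24})$. Induction gives

$$\|z_k\|\le e^{4q(k-s)}\|z_s\|,\qquad\|v_k\|\ge e^{-6q^3(k-s)}\|z_s\|,$$

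$$\|z_{k+1}-v_{k+1}\|\le e^{3q}\big(\|z_k-v_k\|+M\|z_k\|^2\big).$$

Since $k-s\le q^{20}$, both $z_k$ and $r_k$ differ from $v_k$ by at most

$$e^{Cq^{21}}\|z_s\|^2\le\exp(-q^{24}/2)\|v_k\|.$$

Forming $u_i$, $w_i$, $\tau_i$ and $f_i$ magnifies this relative error by at most $e^{Cq^3}$. So the stage is accurate.

*Induction over stages and phases.* Suppose that the first $N$ stages of a good phase are accurate. Proposition 2.3 applies to the true $f_i$, and replacing them by the $f_i^\circ$ costs at most $2q^5\delta$. If $J_{ij}^\circ=1$, then $D_{i+1,j}\le D_{ij}/3+\delta\le D_{ij}/2$, so (13) also holds. Thus (14) holds for the $Y_i^\circ$, and throughout these stages

$$\log\|z_k\|\le\log\|z_{k_q}\|-a(k-k_q)+Cq^{24}. \tag{18}$$

Now assume that

$$\|z_{k_q}\|\le\exp(-ak_q/2). \tag{19}$$

Since $k_q\ge(q/2)^{25}$, the right side of (18) is below $-q^{24}$. By induction, all stages of the good phase are accurate and (18) holds throughout it. At its end, (18) gives (19) for the next phase.

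Choose a power of two $q_0$ so large that these arguments apply for $q\ge q_0$, that all such phases are good with probability at least $1-\alpha/2$, and that $2q_0^{25}e^{-q_0}\le\alpha/2$.

*The first phases.* Consider the steps before $k_{q_0}$. As long as the records satisfy $1/(2\kappa)\le\|w_h\|\le2\kappa$, the density bound above holds with $q_0$ in place of $q$. Each step then violates $e^{-5q_0^3}\le|t_k|\le2e^{2q_0}$ with probability at most $2e^{-q_0}$.

If there is no violation and $z_0$ is small enough, induction gives $\|z_k\|\le e^{4q_0k}\|z_0\|$ and $w_h=Au_h+O(\|z_0\|)$. So the condition on the records persists. For a small enough $U$ it follows that, with probability at least $1-\alpha/2$, the algorithm stops at $x^*$ or satisfies (19) for $q=q_0$.

*Conclusion.* With probability at least $1-\alpha$, the algorithm stops at $x^*$ or all stages from phase $q_0$ on are accurate. In the second case take any other pair $p'\in\mathcal P_{m'}$, $\omega'\in(0,1)$ with $\|p'(A)\|\le\omega'$. By the Borel–Cantelli lemma, almost surely all late phases are good for this pair too. Then (18) gives $\limsup\|z_k\|^{1/k}\le(\omega')^{1/m'}$. Let $(\omega')^{1/m'}$ tend to $\rho_{\mathbb R}(A)$ along a sequence. $\square$

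## 4 Examples

The following examples are exact calculations. We have not run numerical experiments.

**Positive stable matrices.** If all eigenvalues of a real matrix $A$ have positive real part, then $I-tA$ has spectral radius below 1 for small $t>0$. By (16), Algorithm 2.1 converges almost surely, even when the symmetric part is indefinite.

For the plane rotation $R_\theta$ with $0<\theta<\pi/2$, its factor is $\min_t|1-te^{\mathrm i\theta}|=\sin\theta$. The spectral step of [11] equals $1/\cos\theta$ and multiplies the residual norm by $\tan\theta$, so for $\theta>\pi/4$ the line search must eventually shorten it.

For $\theta\ge\pi/4$ we also have $|1-te^{\mathrm i\theta}|\,|1+te^{\mathrm i\theta}|\ge1$ for all real $t$. No single real sequence then works for both $R_\theta$ and $-R_\theta$, so feedback is necessary in Theorem 2.2(c).

**An indefinite system.** Let $A=\operatorname{diag}(R_\theta,-R_\theta)$, and let $r_0$ have equal norms in the two blocks. Then $r_0^TAr_0=0$. The general algorithm of [11] stops without success, and every nonzero real step increases the residual.

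The product of the two block multipliers is $|1-t^2e^{2\mathrm i\theta}|$. For $0<\theta<\pi/4$ its minimum is $\sin2\theta$, and the pair of steps $\pm\sqrt{\cos2\theta}$ attains this value in both blocks. So Algorithm 2.1 converges almost surely with factor exactly $\sqrt{\sin2\theta}$. For $\pi/4\le\theta<\pi/2$, no real residual method converges.

**Real eigenvalues.** The "ideal Richardson's method" tested in [11] takes the inverse eigenvalues as steps. Corollary 2.1 gives superlinear convergence without knowing them, including for defective matrices.

For instance, let $A$ be the companion matrix of $(z-1)^n$ with $Ae_j=e_{j+1}$ for $j<n$, and let $r_0=e_1$. GMRES($m$) makes no progress for any $m<n$. Here $\log\kappa=O(n)$, so with high probability Algorithm 2.1 needs only $n^{O(1)}+2n\log_2(1/\varepsilon)$ real steps.

**Operators.** Chebyshev polynomials have real zeros. By (16), real steps almost surely give a factor at most $(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$ for any bounded operator with spectrum in $[1,\Lambda]$. For spectrum in $[-\Lambda,-1]\cup[1,\Lambda]$ the bound is $\sqrt{(\Lambda-1)/(\Lambda+1)}$. These are the worst-case factors of CG and MINRES, obtained here without symmetry.

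Finally, consider normal matrices with condition number $\Lambda\ge600$ whose eigenvalues avoid a sector of angle $\theta$. Chen et al. [5] show that a polynomial of degree $m=O(\theta^{-2}\Lambda^{\pi/\theta})$ halves every residual, and that order $\theta^{-2}\Lambda^{\pi/\theta}\log(1/\varepsilon)$ products with $A$ are necessary on this class. By (15), complex steps reach that order, up to an additive term independent of $\varepsilon$ and $n$, without knowledge of $\Lambda$ or the sector.

## 5 Conclusions

In exact arithmetic, one randomized step rule solves every nonsingular linear system that can be solved along residuals, and almost surely has the best possible root-convergence factor. The failures on indefinite systems reported in [11] are therefore avoidable whenever any choice of steps succeeds. Not knowing the matrix costs only a factor $1+\gamma$ and an additive polynomial number of steps.

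The result has three limitations. The exponents are far too large for Algorithm 2.1 to be used as stated. The residual may grow enormously before it decreases, and we prove nothing about fixed-precision arithmetic. The finite-step bound (3) compares with polynomials that reduce every residual, whereas the comparison for an individual right-hand side is only asymptotic. Whether the additive term can be made nearly linear in $m$, with a numerically stable iteration, remains open.
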